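# Exact Higher-Order Correlation Clustering of Geometric Data: A Dichotomy via Partial Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order correlation clustering is used to fit an unknown number of lines, planes or shapes to a set of points. The problem is NP-hard in general, and known partial optimality conditions fix only some of its variables. Here, we determine its complexity for geometric data. Let the cost of a $d$-tuple be, up to an arbitrary error of at most $\eta$, a fixed continuous function of $d$ points in a compact space, negative when the points coincide. We prove a dichotomy. Either all optimal clusterings can be computed in polynomial time for some $\eta>0$, or the problem is NP-hard for every $\eta>0$. A criterion involving two clusters and one point separates the cases. Fitting lines, planes, circles or equilateral triangles with a fixed tolerance lies on the polynomial side, for every order $d$. The algorithm alternates between bounded branching and a partial optimality condition.

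## 1 Introduction

We consider the task of partitioning a finite set when a cost is charged for every small subset that lies inside one part.

**Definition 1.** Let $d\ge2$, let $V$ be a set of $n$ nodes, and let $c_t\in\mathbb Q$ for all $t\subseteq V$ with $2\le|t|\le d$. Put $g(S)=\sum_{t\subseteq S}c_t$. *Correlation clustering of order $d$* asks for a partition $\Pi$ of $V$, into any number of clusters, that minimizes $\sum_{A\in\Pi}g(A)$.

For $d=3$, this is the cubic problem of Stein et al. (2025). Pairs and triples that are absent from their graph get cost zero, and splitting a cluster into its connected components does not change the objective.

Stein et al. motivate the problem by three tasks: fitting lines, planes through the origin, and equilateral triangles to points. Since the general problem is NP-hard, they look for *partial optimality*, that is, for variables whose optimal value can be established efficiently. In their experiments, the fraction of such variables declines as the instances grow.

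The hardness of the general problem does not settle the complexity of these tasks, in which all costs come from one geometric function. We ask for which such functions *all* variables can be fixed efficiently.

**Definition 2.** A *kernel* is a continuous symmetric function $f\colon X^d\to[-1,1]$ on a compact metric space $X$ such that $f(x,\dots,x)<0$ for all $x$. For $\eta\in(0,1]$, the problem $\mathrm{CC}(f,\eta)$ consists of those instances for which there are points $\xi_p\in X$, $p\in V$, such that
$$|c_t-f(\xi_t)|\le\eta\quad\text{if }|t|=d,\qquad |c_t|\le1\quad\text{if }|t|<d .$$

The points, the errors and the lower-order costs are chosen by an adversary. Only the costs are given as input.

Large clusters are described by measures. For a finite Borel measure $\alpha$ on $X$ and $x\in X$, let
$$\Phi(\alpha)=\int f\,d\alpha^{d},\qquad H_\alpha(x)=\int f(x,\cdot)\,d\alpha^{d-1},\qquad J_\alpha(x)=\int f(x,x,\cdot)\,d\alpha^{d-2}.$$
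For $d=2$, we read $J_\alpha(x)$ as $f(x,x)$.

**Definition 3.** A pair $(\alpha,\beta)$ of measures of total mass one is *optimal* if $\Phi(\alpha)+\Phi(\beta)\le\sum_l\Phi(\gamma_l)$ whenever $\alpha+\beta$ is a finite sum of measures $\gamma_l$. One of $\alpha,\beta$ may be zero. The kernel $f$ is *degenerate* if there are an optimal pair and a point $x$ with
$$H_\alpha(x)=H_\beta(x)\le0\qquad\text{and}\qquad J_\alpha(x)+J_\beta(x)\ge0. \tag{1}$$

In words, a node at $x$ is indifferent between two clusters, and two nodes at $x$ gain nothing from choosing alike. Our main result is that this is the only obstacle to solving the problem exactly.

**Theorem 4.** Let $f$ be a kernel.

(a) If $f$ is not degenerate, there are $\eta>0$ and a deterministic polynomial-time algorithm that lists all optimal clusterings of any instance of $\mathrm{CC}(f,\eta)$.

(b) If $f$ is degenerate, computing an optimal clustering for $\mathrm{CC}(f,\eta)$ is NP-hard for every $\eta\in(0,1]$.

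In case (a), the list shows exactly which pairs are joined in every optimal clustering and which are cut. Model fitting belongs to this case.

**Corollary 5.** Let $X\subset\mathbb R^D$ be compact. Let $\mathcal M$ be a family of subsets of $\mathbb R^D$, called models, such that any two points of $X$ lie on a common model. Let $\psi\colon[0,\infty)\to[-1,1]$ be continuous and non-decreasing with $\psi(0)<0$. Then Theorem 4(a) applies, for every $d\ge2$, to
$$f(x_1,\dots,x_d)=\psi\Big(\inf_{M\in\mathcal M}\ \max_j\ \operatorname{dist}(x_j,M)\Big).$$

For example, take $\psi(u)=\min\{1,u/\tau-1\}$ with a tolerance $\tau>0$. The models can be lines, planes through the origin, circles, or vertex sets of equilateral triangles. With these costs, all three tasks above are solvable exactly in polynomial time. By contrast, the simpler cubic kernel $\psi(\operatorname{diam}\{x_1,x_2,x_3\})$ is degenerate as soon as $X$ contains two points at distance $\tau$.

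The proof of Theorem 4(a) has three parts. Firstly, an optimal clustering has boundedly many clusters and few nodes that are nearly tied between two of them (Section 4). Secondly, a bounded number of guesses therefore lets a partial optimality condition halve the remaining uncertainty (Section 5). Thirdly, $O(\log n)$ such steps fix every node (Section 6). Section 7 applies the criterion, Section 8 treats problems with node labels, and Appendix A proves Theorem 4(b).

The exponent of the running time depends on $f$ and is large. The result classifies complexity and does not provide a practical solver.

## 2 Related Work

Higher-order correlation clustering goes back to Kim et al. (2014). Costs derived from the residual of a fitted model are used by Agarwal et al. (2005), Purkait et al. (2017) and Levinkov et al. (2022), whose methods do not guarantee optimality. Alaluusua et al. (2025) recover planted lines from random points, which is a statistical guarantee. Ours concerns the exact optimum for every placement of the points.

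Partial optimality conditions for pairwise costs are due to Alush and Goldberger (2012) and Lange et al. (2018, 2019). Stein et al. (2023, 2025) obtain conditions for cubic costs, using improving maps (Shekhovtsov, 2014). These conditions apply to all instances, without a guarantee on how much they fix. The condition we use is a form of dead-end elimination (Desmet et al., 1992). What is new is the proof that, together with bounded branching, it fixes everything.

Dense problems admit approximation schemes (Arora et al., 1999; Frieze and Kannan, 1999). These give an additive error of $\varepsilon n^d$, which does not determine an optimal clustering. Our closest algorithmic predecessor is the scheme of Karpinski and Schudy (2009). It estimates the cost of each label, assigns labels greedily, recomputes the costs and fixes the clear-cut variables. Section 5 follows this pattern, which we show can be iterated down to an exact solution.

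Exact algorithms are known under other assumptions: positive semidefinite affinities of bounded rank (Veldt et al., 2017), bounded clique-width together with a bounded number of clusters (Lafond et al., 2024), and dense Max-Cut instances in which every node has a large margin (Bilu et al., 2013). We assume no bound on rank or width and no margin. The margins we need follow from optimality, by an argument akin to the one for the Coulomb gap (Efros and Shklovskii, 1975).

## 3 Preliminaries

For a set function $g(S)=\sum_{t\subseteq S}c_t$ and $S,T\subseteq V$, let
$$\partial_Tg(S)=\sum_{T\subseteq t\subseteq S\cup T}c_t .$$
Thus $\partial_pg(S)$ is the cost of having $p$ together with $S\setminus\{p\}$. For $q\notin S\cup T$,
$$\partial_Tg(S\cup\{q\})=\partial_Tg(S)+\partial_{T\cup\{q\}}g(S). \tag{2}$$

**Lemma 6.** Let $g,g'$ be such functions and $A,B$ disjoint sets. Let $p_1,\dots,p_r\in A$ be distinct and $P_v=\{p_1,\dots,p_v\}$. Moving $P_r$ from $A$ to $B$ changes $g(A)+g'(B)$ by
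$$\sum_u\big(\partial_{p_u}g'(B)-\partial_{p_u}g(A)\big)+\sum_{v<u}\big(\partial_{p_vp_u}g(A\setminus P_v)+\partial_{p_vp_u}g'(B\cup P_v)\big).$$

*Proof.* Move the nodes one at a time. The $u$-th move costs $\partial_{p_u}g'(B\cup P_{u-1})-\partial_{p_u}g(A\setminus P_{u-1})$. Expand both terms by (2). ∎

A *mesh of width $\omega$* is a partition of $X$ into finitely many Borel cells such that $f$ varies by at most $\omega$ on every product of $d$ cells. Meshes of every positive width exist by uniform continuity. Their cells can be chosen to have null boundary for any given finite measure.

Consider an instance of $\mathrm{CC}(f,\eta)$. For $|S|\le N$, put $\mu_S=\frac1N\sum_{p\in S}\delta_{\xi_p}$. For $|T|\le2$,
$$\Big|\frac{(d-|T|)!}{N^{d-|T|}}\,\partial_Tg(S)-\int f(\xi_T,\cdot)\,d\mu_S^{\,d-|T|}\Big|\le\eta+\frac{C_d}N, \tag{3}$$
where $C_d$ depends only on $d$. Indeed, the lower-order terms, and the tuples that repeat a node or meet $T$, number $O(N^{d-|T|-1})$.

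We state the algorithm for labelings. Let $g_1,\dots,g_k$ be set functions with terms of size $1$ to $d$. A labeling $\ell\colon V\to\{1,\dots,k\}$ has classes $A_i=\ell^{-1}(i)$ and cost $\sum_ig_i(A_i)$. A *scale* for $g_i$ is an integer $N_i\ge1$ and a rational $\Lambda_i>0$ such that
$$|\partial_Tg_i(S)|\le\Lambda_iN_i^{2-|T|}\qquad\text{whenever }|T|\ge2\text{ and }|S|\le2N_i. \tag{4}$$
Applying (2) along a path from $S$ to $S'$ through $S\cap S'$ gives
$$|\partial_pg_i(S)-\partial_pg_i(S')|\le\Lambda_i\,|S\triangle S'|\qquad\text{whenever }|S|,|S'|\le2N_i. \tag{5}$$

**Definition 7.** Fix scales and a labeling $\ell$. Let $h_i(p)=\partial_pg_i(A_i)$ and
$$W_i(\rho)=\big\{p\in V:\ \max\{h_i(p),h_j(p)\}\le h_{\ell(p)}(p)+\rho\ \text{ for some }j\ne i\big\}.$$
For integers $K,s\ge1$, the labeling is *$(K,s)$-sharp* if, for all $i$ and $p$:

- (S1) $|A_i|\le N_i$;
- (S2) $h_{\ell(p)}(p)\le h_i(p)$;
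- (S3) $|W_i(\rho)|\le K\rho/\Lambda_i+s$ for all $\rho\ge0$.

## 4 Partial Optimality Conditions

We first give a condition that excludes labels when an approximation of the solution is known. It leaves only near-ties undecided. We then show that optimal clusterings have few near-ties and few clusters.

### 4.1 Exclusion Condition

**Proposition 8.** Let $\ell$ satisfy (S1) and (S2). Let $Y_1,\dots,Y_k\subseteq V$ satisfy $|Y_i|\le2N_i$ and $\Lambda_i|Y_i\triangle A_i|\le\rho$. Define
$$L^Y(p)=\big\{i:\ \partial_pg_i(Y_i)\le\min_j\partial_pg_j(Y_j)+2\rho\big\}.$$
Then $\ell(p)\in L^Y(p)$. If $|L^Y(p)|\ge2$, then $p\in W_i(4\rho)$ for every $i\in L^Y(p)$.

*Proof.* By (5), $|\partial_pg_i(Y_i)-h_i(p)|\le\rho$ for all $i$. Together with (S2), this gives the first claim. It also gives $h_i(p)\le h_{\ell(p)}(p)+4\rho$ for all $i\in L^Y(p)$, which implies the second. ∎

### 4.2 Tie Condition

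For the rest of this section, $f$ is not degenerate. Two disjoint sets $A,B$ form a *cluster pair* if each is empty or a cluster of the same optimal clustering, and $N=|A|+|B|\ge1$. We write $\alpha=\mu_A$ and $\beta=\mu_B$.

**Lemma 9.** There is $a\in(0,1]$ with the following property. For every instance of $\mathrm{CC}(f,a)$, every cluster pair with $N\ge1/a$ and every $p\in A\cup B$,
$$|\partial_pg(A)-\partial_pg(B)|\le aN^{d-1}\quad\Longrightarrow\quad J_\alpha(\xi_p)+J_\beta(\xi_p)\le-a .$$

*Proof.* Otherwise, take a counterexample for each $a=1/m$. By compactness, a subsequence of the triples $(\alpha,\beta,\xi_p)$ converges to some $(\alpha^*,\beta^*,x)$, with weak convergence of the measures. The functions $\Phi,H,J$ are continuous under this convergence.

We have $\min\{\partial_pg(A),\partial_pg(B)\}\le0$, since isolating $p$ does not improve the clustering. By (3), the limit therefore satisfies (1). It remains to show that $(\alpha^*,\beta^*)$ is optimal, which contradicts the assumption on $f$.

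Let $\alpha^*+\beta^*=\gamma_1+\dots+\gamma_r$. Take a mesh of width $\omega$ whose cells have null boundary for $\alpha^*+\beta^*$. The fraction of $A\cup B$ that lies in a cell $Z$ converges to $\sum_l\gamma_l(Z)$. Hence we can partition $A\cup B$ into sets $C_1,\dots,C_r$ with $\mu_{C_l}(Z)\to\gamma_l(Z)$ for all $l$ and $Z$. Optimality of the clustering gives $g(A)+g(B)\le\sum_lg(C_l)$. By (3), the limit of this inequality yields
$$\Phi(\alpha^*)+\Phi(\beta^*)\le\sum_l\Phi(\gamma_l)+2r\omega .$$
Now let $\omega\to0$. ∎

The next proposition is the key structural fact. Moving $r$ nearby tied nodes together gains an amount quadratic in $r$, so $r$ cannot be large.

**Proposition 10.** There are $\eta_1>0$ and an integer $K$ such that every cluster pair of every instance of $\mathrm{CC}(f,\eta_1)$ satisfies, for all $\rho\ge0$,
$$\big|\{p\in A\cup B:\ |\partial_pg(A)-\partial_pg(B)|\le\rho\}\big|\le K\Big(1+\frac{\rho}{N^{d-2}}\Big).$$

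*Proof.* Take $a$ from Lemma 9 and a mesh of width $a/16$, with $\kappa$ cells. Put $\eta_1=a/16$ and $\theta=\min\{1/(2\kappa),\,a/(16d)\}$. Let $R$ be the set to be bounded. If $N<\max\{1,16C_d\}/a$ or $\rho>aN^{d-1}$, the claim follows from $|R|\le N$ for $K$ large enough.

Otherwise, let $r=\lfloor\theta|R|\rfloor$. There are $r$ nodes $p_1,\dots,p_r\in R$ that lie in one cell and in one of the two sets, say in $A$. Move them to $B$, which opens a new cluster if $B$ is empty.

The measures of $A\setminus P_v$ and $B\cup P_v$ differ from $\alpha$ and $\beta$ by mass at most $\theta$. Multiply the two second differences in Lemma 6 by $(d-2)!/N^{d-2}$. By (3), they then differ from $J_\alpha(\xi_{p_u})$ and $J_\beta(\xi_{p_u})$, respectively, by at most
$$\eta_1+C_d/N+a/16+d\theta\le a/4 .$$
Optimality and Lemmas 6 and 9 give
$$0\le r\rho-\binom r2\frac{aN^{d-2}}{2\,(d-2)!}.$$
Hence $r\le1+4(d-2)!\,\rho/(aN^{d-2})$. The claim follows from $|R|\le(r+1)/\theta$. ∎

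### 4.3 Number of Clusters

**Proposition 11.** There are $\eta\in(0,\eta_1]$ and $k_0$ such that every optimal clustering of every instance of $\mathrm{CC}(f,\eta)$ has at most $k_0$ clusters.

*Proof.* All costs have absolute value at most $2$. So $|\partial_pg(S)|\le2d|S|^{d-1}$ for all $p$ and $S$.

Firstly, we show that for every $r\ge1$, the clusters of size at most $r$ contain at most $K_1r$ nodes in total, for a constant $K_1$. Choose $b>0$ and a mesh such that $f\le-b$ on $Z^d$ for every cell $Z$, and let $\eta\le b/2$. Suppose that $m$ of the nodes in question lie in one cell. Removing them from their clusters and making them a new cluster is no improvement, so
$$\frac b2\binom md\le dm^{d-1}+2dm\,r^{d-1}.$$
Thus $m=O(r)$, and we sum over the cells.

Secondly, call a cluster $A$ *large* if $|A|>r_0$, for a sufficiently large constant $r_0\ge2K$. There are at most $K_1r_0$ other clusters. Apply Proposition 10 to a large cluster $A$, with $B=\emptyset$ and $\rho=|A|^{d-1}/(2K)$. The bound is $K+|A|/2<|A|$. Since $\partial_pg(A)\le0$ for all $p\in A$, some node $p_A\in A$ satisfies
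$$\partial_{p_A}g(A)\le-|A|^{d-1}/(2K).$$

Thirdly, take a mesh of width $1/(16K)$ and let $\eta\le1/(16K)$. Let $A,B$ be distinct large clusters such that $p_A$ and $p_B$ lie in one cell. Comparing the terms of order $d$ one by one gives
$$\partial_{p_B}g(A)\le\partial_{p_A}g(A)+\frac{3}{16K}|A|^{d-1}+O(|A|^{d-2})\le-\frac{|A|^{d-1}}{4K}.$$
By optimality, $-2d|B|^{d-1}\le\partial_{p_B}g(B)\le\partial_{p_B}g(A)$. Hence $|B|\ge|A|/(8dK)$.

Now consider all large clusters whose chosen node lies in a given cell, and let $A$ be the largest. Each has at least $|A|/(8dK)$ nodes, and together they have at most $K_1|A|$. So there are at most $8dKK_1$ of them per cell. ∎

## 5 Deciding Partial Optimality Efficiently

Proposition 8 needs an approximation of the solution. We obtain one by guessing the values $h_i(p)$ approximately. The number of guesses must be independent of $n$, which the following lemma ensures. Its proof uses row sampling in the manner of Frieze et al. (2004).

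**Lemma 12.** Fix a rational $\zeta\in(0,1)$. Let $M$ be a rational matrix with $|M_{pT}|\le b_T$ for given rationals $b_T>0$, and let $B=\sum_Tb_T$. Let $\pi$ be a rational probability distribution on the rows. In polynomial time, one can compute a set of vectors, of a size depending only on $\zeta$, with the following property. For every vector $u$ with entries in $[0,1]$, some $z$ in the set satisfies
$$\sum_p\pi(p)\,|z_p-(Mu)_p|\le\zeta B .$$

*Proof.* Let $r=\lceil4/\zeta^4\rceil$ and $\Gamma_{TT'}=\sum_p\pi(p)M_{pT}M_{pT'}$. For rows $p_1,\dots,p_r$, let $\hat\Gamma_{TT'}=\frac1r\sum_lM_{p_lT}M_{p_lT'}$. If the rows are drawn independently from $\pi$, then $\mathbb E|\Gamma_{TT'}-\hat\Gamma_{TT'}|\le b_Tb_{T'}/\sqrt r$. So some choice satisfies
$$\sum_{T,T'}|\Gamma_{TT'}-\hat\Gamma_{TT'}|\le\zeta^2B^2/2 .$$
Find one by exhaustive search.

Cover $[-B,B]^r$ by $\lceil4/\zeta\rceil^r$ cubes of side $\zeta B/2$. For each cube, use linear programming to look for a vector $u'$ with entries in $[0,1]$ such that $((Mu')_{p_l})_{l\le r}$ lies in the cube. If there is one, output $Mu'$.

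Given $u$, take the vector $u'$ found for its cube and put $v=u-u'$. The entries of $v$ lie in $[-1,1]$, so
$$\sum_p\pi(p)(Mv)_p^2=v^\top\Gamma v\le v^\top\hat\Gamma v+\frac{\zeta^2B^2}2\le\frac{\zeta^2B^2}4+\frac{\zeta^2B^2}2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

A partial solution is a *list system* $L$, which assigns a non-empty set $L(p)$ of labels to every node. A labeling *respects* $L$ if $\ell(p)\in L(p)$ for all $p$. We write
$$D_i=\{p:L(p)=\{i\}\},\qquad U_i=\{p:i\in L(p),\ |L(p)|\ge2\},\qquad m_i=|U_i| .$$
The *uncertainty* of $L$ is $\varepsilon(L)=\max_im_i\Lambda_i$. The weights $\Lambda_i$ are needed because, for $d\ge3$, the influence of one node on another grows with the size of their cluster.

**Proposition 13.** Fix $d,k,K$ and put $\delta=1/(34K^2)$. Let $L$ be a list system with $\varepsilon=\varepsilon(L)>0$ in which every $m_i$ is zero or greater than $s/\delta$. In polynomial time, one can compute $O(1)$ list systems $L'\subseteq L$ with $\varepsilon(L')\le\varepsilon/2$, such that every $(K,s)$-sharp labeling that respects $L$ respects one of them.

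*Proof.* We describe the construction while following a sharp labeling $\ell$ that respects $L$. Then $D_i\subseteq A_i\subseteq D_i\cup U_i$. If $|D_i|>N_i$ for some $i$, there is no such labeling and we output nothing.

*Step 1: estimates.* For every $i$ with $m_i>0$, we estimate $h_i$ on the undecided nodes $U=\bigcup_jU_j$.

If $m_i>N_i/\delta$, put $\tilde h_i(p)=\partial_pg_i(D_i)$. By (5), the error is at most $\Lambda_iN_i\le\delta\varepsilon$ at every node.

If $m_i\le N_i/\delta$, we use the expansion
$$h_i(p)=\partial_pg_i(D_i)+\sum_TM_{pT}\,u_T .$$
Here $T$ ranges over the subsets of $U_i$ of size $1$ to $d-1$, and $u_T$ indicates whether $T\subseteq A_i$. The coefficient $M_{pT}$ is $\partial_{T\cup\{p\}}g_i(D_i)$ if $p\notin T$, and zero otherwise. By (4), we can take $b_T=\Lambda_iN_i^{1-|T|}$, so that
$$B\le\sum_{j=1}^{d-1}m_i^j\Lambda_iN_i^{1-j}\le d\,\delta^{2-d}\varepsilon .$$
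Let $\pi$ be the average of the uniform distributions on the non-empty sets $U_j$. Apply Lemma 12 with $\zeta=\delta^d/(dk^2)$. This gives $O(1)$ candidates for $\tilde h_i$, one of which satisfies $\sum_p\pi(p)|\tilde h_i(p)-h_i(p)|\le\delta^2\varepsilon/k^2$.

Branch over all combinations of candidates, and follow the branch in which all are accurate in this sense. Call $p\in U$ *bad* if $|\tilde h_i(p)-h_i(p)|>\delta\varepsilon$ for some $i$. By Markov's inequality, the bad nodes have $\pi$-measure at most $\delta/k$. Since $\pi\ge1/(km_j)$ on $U_j$, each $U_j$ contains at most $\delta m_j$ bad nodes.

*Step 2: a tentative labeling.* Give every $p\in U$ a label in $L(p)$ that minimizes $\tilde h_i(p)$, and give every other node its only label. Let $Y_i$ be the classes. A node of $Y_i\triangle A_i$ lies in $U_i$. If it is not bad, it lies in $W_i(2\delta\varepsilon)$. For $m_i>0$, (S3) and $s\le\delta m_i$ give
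$$\Lambda_i|Y_i\triangle A_i|\le\delta m_i\Lambda_i+2K\delta\varepsilon+s\Lambda_i\le4K\delta\varepsilon .$$
For $m_i=0$, we have $Y_i=A_i$. If $|Y_i|>2N_i$, replace $Y_i$ by $\emptyset$. By (S1), this does not increase $|Y_i\triangle A_i|$.

*Step 3: exclusion.* Apply Proposition 8 with $\rho=4K\delta\varepsilon$, and put $L'(p)=L(p)\cap L^Y(p)$. Then $\ell$ respects $L'$. If $m_i=0$, then $m_i'=0$. Otherwise,
$$m_i'\Lambda_i\le\Lambda_i|W_i(16K\delta\varepsilon)|\le16K^2\delta\varepsilon+\delta\varepsilon\le\varepsilon/2 .$$

We carry out Steps 2 and 3 in every branch, and output those $L'$ that have non-empty lists and uncertainty at most $\varepsilon/2$. ∎

## 6 Combining Partial Optimality Conditions

We now iterate Proposition 13.

**Theorem 14.** For all $d,k,K$ there is $C$ such that the following holds. Given $g_1,\dots,g_k$, their scales and $s$, one can compute a list containing all $(K,s)$-sharp labelings, in time $2^{Cs}$ times a polynomial in the input size.

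*Proof.* Start with the list system that allows every label at every node, and recurse as follows.

1. If all $m_i$ are zero, output the labeling.
2. Otherwise, if $0<m_i\le s/\delta$ for some $i$, branch over the at most $k^{s/\delta}$ ways to label $U_i$ from its lists.
3. Otherwise, branch according to Proposition 13.

Every sharp labeling survives in some branch. Lists only shrink, so no $m_i$ ever increases. Step 2 makes one $m_i$ zero and thus occurs at most $k$ times on a branch. Step 3 at least halves $m_i$ for a label that attains $\varepsilon(L)$, and thus occurs at most $k(1+\log_2n)$ times. The recursion tree therefore has at most $k^{ks/\delta}\,2^{O(\log n)}$ leaves. ∎

*Proof of Theorem 4(a).* Take $K$ from Proposition 10, and $\eta$ and $k_0$ from Proposition 11. Let $A_1,\dots,A_k$ be an optimal clustering, so $k\le k_0$. Put $g_i=g$, $N_i=|A_i|$ and $\Lambda_i=2^dN_i^{d-2}$. These are scales, because for $2\le|T|\le d$ and $|S|\le2N_i$,
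$$|\partial_Tg(S)|\le2\sum_{j=0}^{d-|T|}(2N_i)^j\le2^dN_i^{d-|T|}.$$
Condition (S1) is clear, and (S2) follows from optimality.

If $p\in W_i(\rho)$, there is $j\ne i$ with $p\in A_i\cup A_j$ and $|h_i(p)-h_j(p)|\le\rho$. So Proposition 10 gives
$$|W_i(\rho)|\le k_0K\,(1+2^d\rho/\Lambda_i).$$
The clustering is thus $(2^dk_0K,\,k_0K)$-sharp.

Run the algorithm of Theorem 14 for every $k\le k_0$ and every choice of the sizes $N_1,\dots,N_k$. The union of the lists contains all optimal clusterings. Evaluate its members and keep those of least cost. ∎

## 7 Geometric Data

Definition 3 refers to all optimal pairs. For common kernels, it can be checked without knowing them.

**Proposition 15.** A kernel $f$ is not degenerate in each of the following cases:

1. $f(x,x,y_3,\dots,y_d)<0$ for all arguments. This includes every kernel of order $d=2$.
2. $f(x_1,\dots,x_d)=F(\{x_1,\dots,x_d\})$, where $F$ is non-decreasing under inclusion and $F(\{x,y\})<0$ for all $x,y$.

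It is degenerate in the following case:

3. $d\ge3$, and there are $x,y$ with $f(x,y,\dots,y)=0$ and $f(x,x,y,\dots,y)\ge0$.

*Proof.* In case 1, $J_\alpha(x)+J_\beta(x)<0$ for every pair of total mass one.

In case 2, we may assume $d\ge3$. It suffices to show that $\alpha\ne0$ and $H_\alpha(x)\le0$ imply $J_\alpha(x)<0$. Monotonicity gives $\alpha(X)J_\alpha(x)\le H_\alpha(x)\le0$. Suppose that $J_\alpha(x)=0$. Then equality holds, and continuity yields
$$F(\{x,y\}\cup R)=F(\{x\}\cup R)$$
for every $y$ in the support of $\alpha$ and every subset $R$ of the support with $1\le|R|\le d-2$. Removing points from $R$ one at a time shows that $F(\{x\}\cup R)=F(\{x,y\})<0$ for $y\in R$. Hence $J_\alpha(x)<0$, a contradiction.

In case 3, the pair $(\delta_y,0)$ is optimal, because $\Phi(m\delta_y)=m^df(y,\dots,y)$ and $f(y,\dots,y)<0$. It satisfies (1). ∎

*Proof of Corollary 5.* The residual $\inf_M\max_j\operatorname{dist}(x_j,M)$ is 1-Lipschitz in each point. It depends only on the set of points, is non-decreasing under inclusion, and vanishes on pairs. So case 2 applies. ∎

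For a connected space $X$, $d\ge3$ and a kernel given by a non-decreasing $F$, cases 2 and 3 are exhaustive by the intermediate value theorem. Such a kernel is on the polynomial side exactly if every *pair* of points has negative cost.

In their experiments on equilateral triangles, Stein et al. (2025) do not use the residual. They assign cost zero to a triple in which only two points are close. On a space of two distant points, their costs form a kernel as in case 3, so arbitrarily small errors make the problem NP-hard. This choice lies exactly on the boundary: by case 1, every kernel that makes these triples strictly attractive is on the polynomial side.

## 8 Connection to Labeling Problems

Stein et al. (2025) also ask about costs that depend on node labels. Theorem 14 allows such costs, and with a fixed number of labels it needs no continuity.

Fix $d$ and $k$. Let $g_i(S)=\sum_{t\subseteq S}c^i_t$, where the node costs $c^i_p$ are arbitrary and $|c^i_t|\le n^{2-|t|}$ for $2\le|t|\le d$. Then $N_i=n$ and $\Lambda_i=d$ are scales, and every optimal labeling satisfies (S1) and (S2).

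**Theorem 16.**

(a) Fix $\kappa$ and $a>0$. Suppose that $V$ is a union of $\kappa$ sets such that $\partial_{pq}g_i(S)\le-a$ for all $i$, all $S$ and all distinct $p,q$ in a common set. Then all optimal labelings can be computed in polynomial time.

(b) Fix $\sigma>0$. Suppose that the node costs are independent random variables with densities at most $1/(\sigma n)$, and that the other costs are fixed. For any $\gamma\in(0,1)$, an optimal labeling can be found with probability at least $1-\gamma$, in time polynomial in the input size and $1/\gamma$. Additions and comparisons involving node costs count as single steps.

*Proof.* (a) Suppose that $r$ nodes of one set have label $i$ and satisfy $h_j(p)-h_i(p)\le\rho$. By Lemma 6, relabeling them as $j$ changes the cost by at most $r\rho-ar(r-1)$. In an optimal labeling, therefore, $r\le1+\rho/a$. Hence $|W_i(\rho)|\le2k\kappa(1+\rho/a)$, and Theorem 14 applies.

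(b) We use an isolation argument in the manner of Beier and Vöcking (2006). Fix a set $P$ of $r$ nodes and labels $i_p\ne j_p$ for $p\in P$. The best labeling with $\ell(p)=i_p$ on $P$ is almost surely unique, and it does not depend on the node costs in $P$. Condition on all other node costs. For this labeling, the events $0\le h_{j_p}(p)-h_{i_p}(p)\le\rho$, $p\in P$, are independent, and each has probability at most $\rho/(\sigma n)$.

By a union bound, the optimal labeling has $|\bigcup_iW_i(\rho)|\ge r$ with probability at most
$$\binom nr k^{2r}\Big(\frac\rho{\sigma n}\Big)^r\le\Big(\frac{ek^2\rho}{\sigma r}\Big)^r .$$
For $\rho=\sigma r/(2ek^2)$, this is $2^{-r}$. Sum over $r\ge s=\lceil\log_2(2/\gamma)\rceil$. With probability at least $1-\gamma$, we get $|W_i(\rho)|\le2ek^2\rho/\sigma+s$ for all $i$ and $\rho$. Apply Theorem 14 and return the best listed labeling. ∎

Part (a) covers fully connected Potts models in a bounded feature space, if nearby nodes attract with weight at least $a$. It also covers the discontinuous triangle costs of Stein et al., divided by $n$, for points in a bounded region and partitions into at most $k$ parts. For this, the graph must contain the close pairs, and they must be given cost $-a$. The graph is otherwise arbitrary.

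Part (b) needs no geometry. The other terms contribute up to $dn$ to $h_i(p)$, and noise amounting to any fixed fraction of this suffices. In this part, the algorithm does not certify that its output is optimal.

## 9 Conclusion

We have classified higher-order correlation clustering for all continuous cost functions on compact spaces that attract coincident points, allowing small arbitrary errors in the costs. The problem is solvable exactly in polynomial time unless some point is tied between two optimal clusters and its copies do not attract each other there. In that case it is NP-hard. Geometric model fitting with a fixed tolerance is on the polynomial side.

Three questions remain open. Our reduction uses the freedom to perturb costs, so a particular degenerate kernel may still be tractable with exact costs. We have no general procedure for deciding whether a kernel is degenerate. Finally, the enumeration in Lemma 12 is very costly, and it is not clear whether a convex relaxation could replace it in a practical algorithm.

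## Appendix A. Reduction from Minimum Bisection

Here, we prove Theorem 4(b). In Minimum Bisection, we are given a graph $(V_0,E_0)$ with an even number $s$ of nodes. We seek a set $S$ of $s/2$ nodes that minimizes the number $\operatorname{cut}(S)$ of edges leaving $S$. This problem is NP-hard (Garey et al., 1976).

Let $(\alpha,\beta,x)$ satisfy Definition 3, and write $h=H_\alpha(x)=H_\beta(x)$. By Proposition 15, $d\ge3$.

Suppose that $h=0$. One of the non-zero measures among $\alpha,\beta$ has $J(x)\ge0$. Rescaled to mass one, it forms an optimal pair with the zero measure. So we may assume one of two cases:

- (I) $\beta=0$ and $h=0$;
- (II) $h<0$, and hence $\alpha,\beta\ne0$.

We first choose a sufficiently small constant $\omega>0$, then a constant $N_0$, and finally an integer $M$ such that $N=MN_0$ is a sufficiently large constant multiple of $s^{d+2}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\omega$, $N$ or $s$. We may assume that $\eta$ is rational.

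**The instance.** Take a mesh of width $\omega$. For each cell $Z$ with $\alpha(Z)>0$, place $M\lceil N_0\alpha(Z)\rceil$ nodes at a point of $Z$. Divide the restriction of $\alpha$ to $Z$ into equal measures $\gamma_p$, one for each of these nodes. Call the set of all these nodes $A$, and construct $B$ from $\beta$ in the same way. The nodes of $A\cup B$ are the *anchors*.

Choose $N_0$ so that $N\gamma_p(X)\in[1-\omega,1]$ for every anchor. There are at most $2N$ anchors. Moreover, $|A|=\Omega(N)$, and $|B|=\Omega(N)$ in case (II). Place the nodes of $V_0$ at $x$, with $\gamma_p=\delta_x/N$.

For every $d$-set $t$, let
$$c^\circ_t=N^d\int f\ d\prod_{p\in t}\gamma_p .$$
Then $|c_t^\circ-f(\xi_t)|\le(d+1)\omega$. These numbers take finitely many values, independent of $M$ and $s$. Fix a rational within $\omega$ of each value, and call the resulting costs $\bar c_t$. We obtain $c_t$ by adding an offset to $\bar c_t$:

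| $d$-set $t$ | offset |
|---|---|
| $t\subseteq A$ or $t\subseteq B$ | $-\eta/2$ |
| any other set of anchors | $+\eta/2$ |
| one node $p\in V_0$ and $d-1$ nodes of $A$ | $u_p\big/\binom{\lvert A\rvert}{d-1}$ |
| two nodes $p,q\in V_0$ and $d-2$ nodes of $A$ | $v_{pq}\big/\binom{\lvert A\rvert}{d-2}$ |
| all others | $0$ |

All lower-order costs are zero.

To define $u$ and $v$, let $\bar g$ be the set function of $\bar c$. For distinct $p,q\in V_0$, put $\bar H_A=\partial_p\bar g(A)$ and $\bar J_A=\partial_{pq}\bar g(A)$, and likewise for $B$. These do not depend on $p,q$. Discarding tuples with a repeated anchor shows that
$$\frac{(d-1)!}{N^{d-1}}\bar H_A=h+O(\omega+1/N),\qquad\frac{(d-2)!}{N^{d-2}}\bar J_A=J_\alpha(x)+O(\omega+1/N), \tag{6}$$
and likewise for $B$. Let
$$w=\frac\eta8\binom{|A|}{d-2},\qquad v_{pq}=3w-\frac{2w}{s^2}\,[pq\in E_0],\qquad J'=\bar J_A+\bar J_B+3w .$$
By (1) and (6), $J'\ge2w$. For $S\subseteq V_0$, define
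$$Q(S)=|S|\bar H_A+(s-|S|)\bar H_B+\binom{|S|}2\bar J_A+\binom{s-|S|}2\bar J_B+\sum_{p\in S}u_p+\sum_{pq\subseteq S}v_{pq}.$$
Choose the numbers $u_p$ so that
$$Q(S)=\text{const}+\frac{J'}2\Big(|S|-\frac s2\Big)^2+\frac w{s^2}\operatorname{cut}(S). \tag{7}$$
This is possible because, as multilinear polynomials in the indicator of $S$, both sides have the same quadratic part. It gives
$$u_p=\bar H_B-\bar H_A+O(sN^{d-2})=O\big((\omega+s/N)N^{d-1}\big).$$
So all offsets are at most $\eta/2$ in absolute value. With $(d+2)\omega\le\eta/2$, we have an instance of $\mathrm{CC}(f,\eta)$, computable in polynomial time.

**Every optimal clustering partitions the anchors into $A$ and $B$.** Let $\Pi$ be a clustering that does not. Let $A'\subseteq A$ and $B'\subseteq B$ be largest intersections with a cluster of $\Pi$.

If $B=\emptyset$, or if $A'$ and $B'$ lie in different clusters, move $A\setminus A'$ to the cluster of $A'$ and $B\setminus B'$ to the cluster of $B'$. Otherwise, move $A$ and $B$ to two new clusters. Let $m\ge1$ be the number of moved anchors. Let $\Delta$ be the number of $d$-sets of anchors that lie inside a cluster either before or after the move, but not both.

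We claim that $\Delta=\Omega(mN^{d-1})$. The clustering $\Pi$ separates at least $|A|\,|A\setminus A'|/2$ pairs in $A$. Hence it splits $\Omega(|A\setminus A'|N^{d-1})$ of the $d$-subsets of $A$, and likewise for $B$. This proves the claim unless $A'$ and $B'$ share a cluster and contain more than half of $A$ and $B$. In that case, this cluster contains $\Omega(N^d)$ sets of anchors that meet both $A$ and $B$, and the claim holds again.

For a set $R$ of anchors, $N^d\,\Phi(\sum_{p\in R}\gamma_p)$ equals $d!\sum_{t\subseteq R}c_t^\circ$ plus one term of absolute value at most $1$ for each ordered $d$-tuple in $R$ with a repeated entry. Only $O(mN^{d-2})$ such tuples contain a moved anchor. Since $(\alpha,\beta)$ is optimal, the move increases the $c^\circ$-cost of the anchors by at most $O(mN^{d-2})$.

Passing from $c^\circ$ to $c$ lowers this change by at least $(\eta/2-\omega)\Delta$. The terms that meet $V_0$ change by $O(msN^{d-2})$. Since $N/s$ is large, the move strictly improves $\Pi$.

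**The nodes of $V_0$ form a minimum bisection.** Consider an optimal clustering, and let $S$ be the set of nodes of $V_0$ in the cluster of $A$.

In case (II), all other nodes of $V_0$ are in the cluster of $B$. Indeed, by (6) and the bound on $u_p$, a node in neither cluster would gain $\Omega(N^{d-1})$ by joining $A$. In case (I), $\bar H_B=\bar J_B=0$, and the clusters formed by $V_0\setminus S$ have total cost $O(s^d)$ in absolute value.

In both cases, only the terms with at least three nodes of $V_0$ are missing from $Q$. The cost of the clustering is therefore
$$g(A)+g(B)+Q(S)+O(s^dN^{d-3}).$$
Every $S\subseteq V_0$ is realized by a clustering whose cost has this form. By the choice of $N$, the error term is less than $w/(2s^2)$ in absolute value.

In (7), an unbalanced set pays at least $J'/2\ge w$, whereas the cut term is at most $w/4$. Distinct cut values differ by at least $w/s^2$. Hence $S$ is a minimum bisection. ∎

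## References

S. Agarwal, J. Lim, L. Zelnik-Manor, P. Perona, D. Kriegman and S. Belongie. Beyond pairwise clustering. *CVPR*, 2005.

K. Alaluusua, K. Avrachenkov, B. R. Vinay Kumar and L. Leskelä. Consistent line clustering using geometric hypergraphs. arXiv:2505.24868, 2025.

A. Alush and J. Goldberger. Ensemble segmentation using efficient integer linear programming. *IEEE TPAMI*, 2012.

S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

Y. Bilu, A. Daniely, N. Linial and M. Saks. On the practically interesting instances of MAXCUT. *STACS*, 2013.

J. Desmet, M. De Maeyer, B. Hazes and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 1992.

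A. L. Efros and B. I. Shklovskii. Coulomb gap and low temperature conductivity of disordered systems. *J. Phys. C*, 1975.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 2004.

M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.

M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

S. Kim, C. D. Yoo, S. Nowozin and P. Kohli. Image segmentation using higher-order correlation clustering. *IEEE TPAMI*, 2014.

M. Lafond, A. López Sánchez and W. Luo. Cluster editing on cographs and related classes. arXiv:2412.12454, 2024.

J.-H. Lange, A. Karrenbauer and B. Andres. Partial optimality and fast lower bounds for weighted correlation clustering. *ICML*, 2018.

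J.-H. Lange, B. Andres and P. Swoboda. Combinatorial persistency criteria for multicut and max-cut. *CVPR*, 2019.

E. Levinkov, A. Kardoost, B. Andres and M. Keuper. Higher-order multicuts for geometric model fitting and motion segmentation. *IEEE TPAMI*, 2022.

P. Purkait, T.-J. Chin, A. Sadri and D. Suter. Clustering with hypergraphs: the case for large hyperedges. *IEEE TPAMI*, 2017.

A. Shekhovtsov. Maximum persistency in energy minimization. *CVPR*, 2014.

D. Stein, S. Di Gregorio and B. Andres. Partial optimality in cubic correlation clustering. *ICML*, 2023.

D. Stein, B. Andres and S. Di Gregorio. Partial optimality in cubic correlation clustering for general graphs. arXiv:2510.20431, 2025.

N. Veldt, A. Wirth and D. F. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017.
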